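# Which Norms Evade the Curse of Dimensionality in Unconstrained Private GLMs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unconstrained generalized linear models (GLMs) can be trained privately with dimension-independent excess risk when the features are bounded in the Euclidean norm. We ask which other norms have this property.

For pure differential privacy we give a complete answer. A family of norms has the property if and only if it embeds with bounded distortion in $L_q$ for some $1<q\le2$, that is, if and only if it admits $q$-stable noise. The optimal excess empirical risk is then $(\varepsilon n)^{-(q^*-1)/(2q^*-1)+o(1)}$, where $q^*$ is the type exponent of the family. For every other family the worst-case risk is $\Omega(1)$ at every sample size.

Approximate privacy allows strictly more norms. For norms that are invariant under sign changes of the coordinates, nontrivial type is necessary and sufficient. In contrast, among orthogonally invariant matrix norms only the Frobenius norm has the property, up to equivalence. Every other Schatten norm requires a number of samples polynomial in the dimension.

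## 1 Introduction

Private empirical risk minimization (ERM) over a Euclidean ball in $\mathbb R^p$ has excess risk $\tilde\Theta(\sqrt p/\varepsilon n)$ (Bassily, Smith and Thakurta, 2014). For GLMs, the dependence on $p$ disappears if the algorithm may return a linear model outside the ball (Jain and Thakurta, 2014). Song, Steinke, Thakkar and Thakurta (2021) sharpened this to a bound in terms of the rank of the features. Arora et al. (2022) identified $\tilde\Theta((\varepsilon n)^{-1/2})$ as the optimal rate in high dimension.

Song et al. attribute the phenomenon to the Gaussian distribution being spherical and stable. A Gaussian vector is long, but its inner product with a feature $x$ has scale $\|x\|_2$ in every dimension. Their experiments show that Gamma noise does not give dimension-independent accuracy. This suggests a question: *is stable noise a convenience of the analysis, or does its existence decide whether the curse of dimensionality can be evaded?* To make the question precise, we bound the features in an arbitrary norm and the optimal model in the dual norm. The output remains an unconstrained linear model.

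The non-Euclidean upper bounds in the literature depend on $p$. The dependence is logarithmic for GLMs with $\ell_\infty$ features (Bassily, Guzmán and Menart, 2021), and polynomial for general convex losses in general norms (Gopi et al., 2023). For $\ell_q$ features, Arora et al. proved a lower bound of $(\varepsilon n)^{-(1-1/q)}$, without a matching high-dimensional upper bound for $1<q<2$. Under pure privacy, random projections give dimension-independent bounds for Euclidean margin classification (Nguyen, Ullman and Zakynthinou, 2020). We know of no earlier characterization of the norms for which the dimension can be removed.

We show that under pure privacy, stable noise is necessary as well as sufficient. The closest result in form is the equivalence of sketching and embedding for norms (Andoni, Krauthgamer and Razenshteyn, 2015), although our proof does not use it. Pure private learning with arbitrary predictors is tied to one-way communication (Feldman and Xiao, 2014), and Andoni, Błasiok and Filtser (2023) study the communication cost of inner products in general norms. Our lower bounds rely instead on the linearity of the output.

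### 1.1 Our Contributions

**A characterization of all norms under pure privacy:** In Section 3 we prove that a family of norms has vanishing, dimension-independent excess risk exactly when it embeds uniformly in $L_q$ for some $q\in(1,2]$. We find the optimal exponent for every such family, under both pure and approximate privacy. In particular, the lower bound of Arora et al. is tight up to logarithms for all $1<q<2$.

**Unconditional norms under approximate privacy:** In Section 4 we treat norms that depend only on the absolute values of the coordinates. They evade the curse exactly when they have nontrivial type, which is the classical condition for dimension-independent generalization without privacy.

**A polynomial lower bound for matrix norms:** In Section 5 we show that an orthogonally invariant norm at distortion $\Delta$ from the Frobenius norm requires $\tilde\Omega(\sqrt\Delta)$ samples, even under approximate privacy. Thus nontrivial type does not suffice in general, and neither does uniform convexity.

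For the standard norms, the results are as follows.

| Feature norm | Evades under pure privacy | Evades under approximate privacy |
|---|---|---|
| $\ell_q$, $1<q\le 2$ | yes | yes |
| $\ell_q$, $2<q<\infty$ | no | yes |
| $\ell_1$, $\ell_\infty$ | no | no |
| Schatten-$q$, $q\neq2$ | no | no |

We do not characterize all norms under approximate privacy, and we do not claim that the exponents in Sections 4 and 5 are optimal.

## 2 Preliminaries

Throughout, $n\ge2$, $0<\varepsilon\le1$ and $0\le\delta\le1/3$. An algorithm is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all $D,D'$ that differ in one record. Privacy is *pure* when $\delta=0$.

**Generalized linear models:** Let $X=(\mathbb R^p,\|\cdot\|)$, with dual norm $\|\cdot\|_*$. A data set $D$ consists of $n$ records $(x_i,y_i)$ with $\|x_i\|\le1$. The loss $\ell(z;y)$ is convex and $1$-Lipschitz in $z$, and
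$$\mathcal L(\theta;D)=\frac1n\sum_{i=1}^n\ell(\langle\theta,x_i\rangle;y_i).$$
We call $D$ *admissible* if $\mathcal L(\cdot;D)$ has a global minimizer $\theta^*$ with $\|\theta^*\|_*\le1$. Algorithms may output any $\theta\in\mathbb R^p$, and must be private on all data sets.

**Definition 2.1 (Evading the curse).** An algorithm is *$\alpha$-accurate* if on every admissible $D$ its output satisfies $\mathcal L(\theta;D)-\mathcal L(\theta^*;D)\le\alpha$ with probability at least $0.9$. Let $\alpha_n(X;\varepsilon,\delta)$ be the infimum of the $\alpha$ such that every loss has an $\alpha$-accurate $(\varepsilon,\delta)$-DP algorithm. For a family $\mathcal X$ of finite-dimensional normed spaces, $\alpha_n(\mathcal X;\varepsilon,\delta)$ is the supremum over its members.

The family *evades under pure privacy* if $\alpha_n(\mathcal X;1,0)\to0$. It *evades under approximate privacy* if $\alpha_n(\mathcal X;1,n^{-2})\to0$.

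Our upper bounds hold in expectation, so they bound $\alpha_n$ by Markov's inequality. The output $0$ has excess risk at most $1$, so we ignore parameters for which a claimed bound exceeds $1$. Our lower bounds all use the loss $\ell(z;y)=\operatorname{dist}(z,y)$, where the label $y$ is a closed interval, and data sets with $\mathcal L(\theta^*;D)=0$.

**Type and embeddings:** The space $X$ has *type $r$ with constant $\tau$* if, for independent uniform signs $\omega_j$ and all vectors $x_j$,
$$\mathbb E\Big\|\sum_j\omega_jx_j\Big\|^r\le\tau^r\sum_j\|x_j\|^r.$$
The *type exponent* $q^*$ of a family is the supremum of the $r\in[1,2]$ for which one constant serves all members. The family has *nontrivial type* if $q^*>1$.

The space $X$ *embeds in $L_q$ with distortion $\Delta$* if some linear $U:X\to L_q$ satisfies $\|x\|\le\|Ux\|_q\le\Delta\|x\|$. We write $c_q(X)$ for the infimum of such $\Delta$.

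**Theorem 2.2 (From Lindenstrauss and Pełczyński, 1968).** *If $c_q(X)>\Delta$, there are finitely many $a_i,b_j\in X$ such that*
$$\sum_j\|b_j\|^q=1,\qquad\sum_i\|a_i\|^q>\Delta^q,\qquad \sum_i|\langle\theta,a_i\rangle|^q\le\sum_j|\langle\theta,b_j\rangle|^q\ \text{ for all }\theta .$$

**Theorem 2.3 (From Dvoretzky, 1961; Maurey and Pisier, 1976; Pisier, 1983).** *If the dimensions in $\mathcal X$ are unbounded, then for every $d$ some member contains $\ell_{q^*}^d$ with distortion at most $2$.*

For $q^*=2$ this is Dvoretzky's theorem. For $1<q<2$, Pisier shows that a space contains a nearly isometric copy of $\ell_q^d$ once its type-$q$ constant is large enough. Taking $q$ slightly above $q^*$ gives the remaining cases.

**Stable noise:** For $1<q\le2$, a standard $q$-stable variable $\gamma$ has $\mathbb Ee^{it\gamma}=e^{-|t|^q}$. For independent copies, $\sum_jc_j\gamma_j$ is distributed as $\|c\|_q\gamma$. The moments of order below $q$ are finite, and
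$$\Pr[|\gamma|\le u]\le u,\qquad \Pr[|\gamma|>u]\le C_qu^{-q}.$$
By Lévy's representation, the characteristic functions of symmetric $q$-stable vectors in $\mathbb R^p$ are exactly the functions $x\mapsto\exp(-\|Ux\|_q^q)$ with $U:\mathbb R^p\to L_q$ linear. So $c_q(X)$ is bounded precisely when some stable vector $Z$ has $\langle Z,x\rangle$ of scale comparable to $\|x\|$ for all $x$.

**Frank–Wolfe with unbounded directions:** Our algorithms build on private Frank–Wolfe (Talwar, Thakurta and Zhang, 2015), with the smoothing used by Bassily, Guzmán and Menart (2021). Let $\ell_h(z;y)=\min_w\{\ell(w;y)+(z-w)^2/2h\}$. Starting from $\theta_0=0$, for $t=0,\dots,T-1$ set
$$g_{i,t}=-\ell_h'(\langle\theta_t,x_i\rangle;y_i)\in[-1,1],\qquad v_t=\frac1n\sum_ig_{i,t}x_i,\qquad \theta_{t+1}=\theta_t+\frac2{t+2}(s_t-\theta_t).\tag{1}$$
The random direction $s_t$ may have arbitrarily large norm. We control only its inner products with the features, using the Huber function $H$. It is defined by $H(z)=z^2/2$ for $|z|\le1$ and $H(z)=|z|-1/2$ otherwise.

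**Lemma 2.4.** *Let $1<r\le2$. Suppose that for all $t$, $i$ and $u>0$,*
$$\mathbb E\,H(u\langle s_t,x_i\rangle)\le(Au)^r,\qquad \mathbb E\langle s_t,v_t\rangle\ge\mathbb E\|v_t\|-\beta .$$
*Then, with $h=4AT^{-(1-1/r)}$, every $\theta^*$ in the dual unit ball satisfies*
$$\mathbb E\,\mathcal L(\theta_T;D)-\mathcal L(\theta^*;D)\le\beta+10AT^{-(1-1/r)}.$$

The proof is in Appendix A.

## 3 Tight Characterization under Pure Privacy

**Theorem 3.1.** *Let $\mathcal X$ be a family of unbounded dimension with type exponent $q^*$. Then $\mathcal X$ evades under pure privacy if and only if*
$$\sup_{X\in\mathcal X}c_q(X)<\infty\quad\text{for some }q\in(1,2].$$
*If this condition fails, then $\alpha_n(\mathcal X;\varepsilon,0)\ge1/20$ for every $n$. If it holds, then $q^*>1$ and, as $\varepsilon n\to\infty$,*
$$\alpha_n(\mathcal X;\varepsilon,0)=(\varepsilon n)^{-\frac{q^*-1}{2q^*-1}+o(1)},\qquad \alpha_n(\mathcal X;1,n^{-2})=n^{-\frac{q^*-1}{q^*}+o(1)} .$$

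Section 3.1 turns an embedding into an algorithm, and Section 3.2 turns an algorithm into an embedding. Section 3.3 determines the exponents and completes the proof. We write $\kappa=1-1/q$, so that $\kappa/(1+\kappa)=(q-1)/(2q-1)$.

### 3.1 Upper-bound via Stable Directions

**Theorem 3.2.** *Suppose $X$ embeds in $L_q$ with distortion $\Delta$, where $1<q\le2$. There are an $(\varepsilon,0)$-DP algorithm and, for $\delta>0$, an $(\varepsilon,\delta)$-DP algorithm whose expected excess risks on admissible data are respectively at most*
$$C_q\Delta\,(\varepsilon n)^{-\kappa/(1+\kappa)}\qquad\text{and}\qquad C_q\Delta\bigg(\frac{\sqrt{\log(en)\log(1/\delta)}}{\varepsilon n}\bigg)^{\kappa}.$$

Each step draws a stable direction independently of the data and privately chooses its sign. Inner products with stable vectors are heavy-tailed. We therefore clip them, and give each record a budget for the whole run, in the spirit of Feldman and Zrnic (2021).

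Let $U$ be the embedding, and let $Z$ be a stable vector with $\langle Z,x\rangle$ distributed as $\|Ux\|_q\,\gamma/\mathbb E|\gamma|$. For some $A=O_q(\Delta)$,
$$\mathbb E|\langle Z,v\rangle|\ge\|v\|\ \text{ for all }v,\qquad \mathbb E\,H(u\langle Z,x\rangle)\le(Au)^q\ \text{ for }\|x\|\le1,\ u>0.\tag{2}$$
For $q=2$ the second bound follows from $H(z)\le z^2/2$. For $q<2$ it follows from the tail bound, since $\int_0^\infty\min\{w,1\}w^{-q}\,dw<\infty$.

Set $B=AT^{1/q}$, and choose the remaining parameters as follows.

| Privacy | Power $k$ | Budget $\Lambda$ | Noise $\nu_t$ |
|---|---|---|---|
| pure | $1$ | $3AT$ | Laplace, scale $8AT/(\varepsilon n)$ |
| approximate | $2$ | $(4+\log T)B^2$ | Gaussian, standard deviation $6B\sqrt{(5+\log T)\log(1/\delta)}/(\varepsilon n)$ |

> **Algorithm 1 (Stable Frank–Wolfe).** Run (1), choosing $s_t$ as follows, and return $\theta_T$.
> 1. Draw a fresh copy $Z_t$ of $Z$. Let $w_{i,t}$ be $\langle Z_t,x_i\rangle$ clipped to $[-B,B]$.
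> 2. Set $z_{i,t}=w_{i,t}$ if $\sum_{t'<t}|w_{i,t'}|^k\le\Lambda$, and $z_{i,t}=0$ otherwise.
> 3. Set $u_t=\frac1n\sum_ig_{i,t}z_{i,t}+\nu_t$ and $s_t=\operatorname{sign}(u_t)Z_t$.

*Proof of Theorem 3.2.* For privacy, condition on all the $Z_t$ and fix two data sets that differ in record $i$. Given the same past outputs, the two means of $u_t$ differ by at most $(|z_{i,t}|+|z'_{i,t}|)/n$. These bounds do not depend on the past outputs, and $\sum_t|z_{i,t}|^k\le\Lambda+B^k$.

For $k=1$ the bounds sum to at most $8AT/n$, so Laplace noise gives $(\varepsilon,0)$-DP. For $k=2$ their squares sum to at most $4(5+\log T)B^2/n^2$. The Rényi divergence of order $\lambda$ between the transcripts is then at most $\lambda\rho$, where $\rho=\varepsilon^2/(18\log(1/\delta))$. This gives $(\varepsilon,\delta)$-DP, because $\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon$ (Bun and Steinke, 2016).

For accuracy, apply (2) with $u=1/A$ and with $u=1/B$. This gives
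$$\mathbb E|w_{i,t}|\le\tfrac32A,\qquad \mathbb E|\langle Z_t,x_i\rangle-w_{i,t}|\le B/T=AT^{-\kappa},\qquad \sum_t\mathbb E\,w_{i,t}^2\le2B^2 .$$
A given record exceeds its budget with probability at most $T^{-\kappa}$:

- For $k=1$, Chebyshev's inequality bounds the probability by $2B^2/(\tfrac32AT)^2\le T^{-2\kappa}$.
- For $k=2$, the variables $w_{i,t}^2/B^2$ are independent and lie in $[0,1]$. Hence $\mathbb E\exp(\sum_tw_{i,t}^2/B^2)\le e^{2(e-1)}\le e^4$, and the probability is at most $1/T$.

The test in step 2 is independent of $Z_t$. Therefore $\mathbb E|\langle Z_t,x_i\rangle-z_{i,t}|\le\frac52AT^{-\kappa}$.

We always have $\langle s_t,v_t\rangle\ge|\langle Z_t,v_t\rangle|-2|u_t-\langle Z_t,v_t\rangle|$, and $Z_t$ is independent of $v_t$. By (2), Lemma 2.4 applies with $r=q$ and $\beta=5AT^{-\kappa}+2\mathbb E|\nu_0|$. The expected excess risk is thus at most $15AT^{-\kappa}+2\mathbb E|\nu_0|$. In the two cases, take
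$$T=\big\lceil(\varepsilon n)^{1/(1+\kappa)}\big\rceil\qquad\text{and}\qquad T=\Big\lceil\varepsilon n\big/\sqrt{\log(en)\log(1/\delta)}\Big\rceil.\qquad\blacksquare$$

### 3.2 Lower-bound via Stable Features

**Theorem 3.3.** *Let $1<q<r\le2$, and let $X$ have type $r$ with constant $\tau$. If some $(\varepsilon,0)$-DP algorithm on $n$ records is $\frac16$-accurate for the interval loss, then*
$$c_q(X)\le C_{q,r}\,\tau\,e^{\varepsilon n}.$$

The hard data set has only two distinct records. One asks the model to be large on a random feature $a$. The other asks it to be small on a stable sum $\xi$. When $X$ does not embed, a fixed linear model is unlikely to do both, whatever its scale. The comparison of stable sums with type is classical, and goes back to work of Rosenthal (1973) and Maurey (1974) on subspaces of $L_1$ and factorization.

*Proof.* Let $0<\Delta<c_q(X)$, and take $a_i,b_j$ from Theorem 2.2. Let $a=a_i/\|a_i\|$ with probability proportional to $\|a_i\|^q$. Independently, let $\xi=\sum_j\gamma_jb_j$, where the $\gamma_j$ are independent and standard $q$-stable.

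We first bound $\|\xi\|$. Let $\gamma'_j$ be independent standard $r$-stable variables. Using type, then $r$-stability, then $q$-stability, we get
$$\begin{aligned}
\mathbb E\|\xi\|&\le\tau\,\mathbb E\Big(\sum_j|\gamma_j|^r\|b_j\|^r\Big)^{1/r}
=\frac{\tau}{\mathbb E|\gamma'|}\,\mathbb E\Big|\sum_j\gamma_j\gamma_j'\|b_j\|\Big|\\
&=\frac{\tau\,\mathbb E|\gamma|}{\mathbb E|\gamma'|}\,\mathbb E\Big(\sum_j|\gamma'_j|^q\|b_j\|^q\Big)^{1/q}
\le\frac{\tau\,\mathbb E|\gamma|}{\mathbb E|\gamma'|}\big(\mathbb E|\gamma'|^q\big)^{1/q}.
\end{aligned}$$
The last quantity is finite because $q<r$. Let $K$ be ten times this quantity, so that $\Pr[\|\xi\|\le K]\ge0.9$.

Suppose $\|\xi\|\le K$. Form a data set from $\lceil n/2\rceil$ copies of $(a,[1,\infty))$ and $\lfloor n/2\rfloor$ copies of $(\xi/K,[-1,1])$. A norming functional of $a$ has zero loss, so the data set is admissible. Each of the two records makes up at least a third of the data. With probability at least $0.9$, the output therefore lies in
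$$E_{a,\xi}=\{\theta:\ \langle\theta,a\rangle\ge\tfrac12,\ \ |\langle\theta,\xi\rangle|\le\tfrac32K\}.$$
Let $\bar\theta$ be the output on one fixed data set, drawn independently of $(a,\xi)$. Group privacy gives
$$\Pr[\bar\theta\in E_{a,\xi}]\ge0.81\,e^{-\varepsilon n}.\tag{3}$$

Now fix any $\theta$, and put $N=(\sum_j|\langle\theta,b_j\rangle|^q)^{1/q}$. Theorem 2.2 gives $\mathbb E|\langle\theta,a\rangle|^q\le(N/\Delta)^q$. Hence $\Pr[\langle\theta,a\rangle\ge\frac12]\le2N/\Delta$, which is zero if $N=0$. If $N>0$, then $\langle\theta,\xi\rangle$ is distributed as $N\gamma$, so $\Pr[|\langle\theta,\xi\rangle|\le\frac32K]\le3K/(2N)$.

Since $a$ and $\xi$ are independent, the two bounds multiply and $N$ cancels:
$$\Pr_{a,\xi}[\theta\in E_{a,\xi}]\le 3K/\Delta .$$
Comparing with (3) yields $\Delta\le4Ke^{\varepsilon n}$. $\blacksquare$

### 3.3 The Optimal Exponents

**Lemma 3.4.** *Let $1\le q\le2$. Suppose that for every $d$ some member of $\mathcal X$ contains $\ell_q^d$ with distortion at most $2$.*

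1. *If $\delta\le\varepsilon/50$, then $\alpha_n(\mathcal X;\varepsilon,\delta)\ge\frac1{20}(2\varepsilon n+1)^{-\kappa}$.*
2. *If $q>1$ and $\varepsilon n$ is large enough in terms of $q$, then $\alpha_n(\mathcal X;\varepsilon,0)=\Omega\big((\varepsilon n)^{-\kappa/(1+\kappa)}\big)$.*

Part 1 is essentially the bound of Song et al. and Arora et al. Part 2 uses some of the records to simulate a constraint, and then applies a packing argument in the style of Hardt and Talwar (2010). Both parts are proved in Appendix B.

*Proof of Theorem 3.1.* The embedding condition implies evasion by Theorem 3.2. We distinguish three cases.

If $q^*=1$, then Theorem 2.3 and Lemma 3.4(1) give $\alpha_n(\mathcal X;\varepsilon,0)\ge1/20$ for all $n$.

If $q^*>1$ and $c_q$ is unbounded on $\mathcal X$ for some $q\in(1,q^*)$, pick $r\in(q,q^*)$. The family has type $r$ with a common constant. Theorem 3.3 then gives $\alpha_n(\mathcal X;\varepsilon,0)\ge1/6$ for all $n$.

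In these two cases the family does not evade, so the embedding condition fails.

In the remaining case, $q^*>1$ and $c_q$ is bounded on $\mathcal X$ for every $q\in(1,q^*)$, so the condition holds. Theorem 3.2 with $q\uparrow q^*$ gives both upper bounds. Theorem 2.3 and Lemma 3.4 with $q=q^*$ give both lower bounds. $\blacksquare$

## 4 Dimension-Independent Risk for Unconditional Norms

A norm on $\mathbb R^p$ is *unconditional* if it is invariant under sign changes of the coordinates. This class includes weighted $\ell_q$ norms, nested group norms, and Orlicz and Lorentz norms.

**Theorem 4.1.** *Let $X$ be a subspace of an unconditional space that has type $r_0>1$ with constant $\tau$. For $\delta>0$, there is an $(\varepsilon,\delta)$-DP algorithm whose expected excess risk on admissible data is at most*
$$C\left(\frac{\log(n/\delta)}{\varepsilon n}\right)^{c},$$
*where $C,c>0$ depend only on $r_0$ and $\tau$.*

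**Corollary 4.2.** *A family of unconditional norms evades under approximate privacy if and only if it has nontrivial type.*

For necessity, note that a family with $q^*=1$ has unbounded dimension, so Theorem 2.3 and Lemma 3.4(1) apply.

The corollary covers norms excluded by Theorem 3.1. For example, the spaces $\ell_3^p$ have type $2$. They do not embed uniformly in any $L_q$ with $q\le2$, because such $L_q$ have cotype $2$.

We now outline the proof of Theorem 4.1, which is given in Appendix C. Without stable noise, the direction must depend on the data. A unit vector $v$ and its norming functional $J(v)$ define a probability distribution $j\mapsto v_jJ(v)_j$ on the coordinates. This is the map that Odell and Schlumprecht (1994) used to compare the spheres of Banach lattices. We sample $j$ from it and move along a rounding of $e_j/v_j$.

This direction has bounded moments against every feature, and its law changes little when $v$ does. Random groups of records that share the sampler's coins therefore tend to choose the same direction, which can be released by a private vote. The vote is subsample-and-aggregate (Nissim, Raskhodnikova and Smith, 2007), combined with correlated sampling as in Ghazi, Kumar and Manurangsi (2021).

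## 5 The Curse of Dimensionality for Matrix Norms

Let $X=\mathbb R^{d\times d}$ carry an *orthogonally invariant* norm, meaning that $\|UxV\|=\|x\|$ for all orthogonal $U,V$. The pairing is $\langle\theta,x\rangle=\operatorname{tr}(\theta^\top x)$. The distortion from the Frobenius norm is
$$\Delta(X)=\max\{\|b\|_F/\|a\|_F:\ \|a\|=\|b\|=1\}.$$

**Theorem 5.1.** *There are universal constants $c,C>0$ with the following property. If an $(\varepsilon,\delta)$-DP algorithm with $\delta\le1/(10n)$ is $c$-accurate on $X$ for the interval loss, then*
$$\Delta(X)\le Cn^2\log n .$$

Conversely, $X$ embeds in $L_2$ with distortion $\Delta(X)$. Theorem 3.2 therefore gives the following.

**Corollary 5.2.** *A family of orthogonally invariant norms evades, under either kind of privacy, if and only if $\Delta(X)$ is bounded on the family.*

The Schatten-$q$ norm has $\Delta=d^{|1/2-1/q|}$, so it requires $n=\tilde\Omega(d^{|1/2-1/q|/2})$. For $1<q<\infty$ these norms admit dimension-independent online regret (Kakade, Shalev-Shwartz and Tewari, 2012). In binary classification, online learnability implies private learnability (Bun, Livni and Moran, 2020). Theorem 5.1 shows that the analogous implication fails for linear models, even when their norm is unrestricted.

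The proof, in Appendix D, plants a random two-sided transform of $a$ in half of the records. The other half are random transforms of $b$, and they force an accurate model to have small Frobenius norm. Averaging over two-sided transforms goes back to Gordon and Lewis (1974). The next lemma is a variant of Gaussian fingerprinting (compare Dwork et al., 2015). Applied once on each side, it shows that a private model of small Frobenius norm cannot correlate with the planted matrix.

**Lemma 5.3.** *Fix $\eta>0$. Let $G,N_1,\dots,N_k$ be independent standard Gaussian vectors, and let $Y_i=G+\eta N_i$. Let $M$ be a linear map into a Euclidean space, computed from $(Y_1,\dots,Y_k)$ by a $(1,\delta)$-DP algorithm. With probability at least $0.99-k\delta$,*
$$\max_i\|MY_i\|_2\le C_\eta\,k\sqrt{\log(2k)}\;\|M\|_F .$$

*Proof.* If $N$ is standard Gaussian and independent of $M$, Gaussian concentration gives $\Pr[\|MN\|_2>(1+t)\|M\|_F]\le e^{-t^2/2}$. Replacing the input $Y_i$ by $0$ makes the output independent of $N_i$. By privacy,
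$$\Pr[\|MN_i\|_2>(1+t)\|M\|_F]\le e^{1-t^2/2}+\delta .$$
The Gaussian vector $W=G-\eta^{-1}\sum_jN_j$ is uncorrelated with every $Y_i$, so it is independent of $M$. Its covariance is $(1+k/\eta^2)I$. Hence $\|MW\|_2\le(1+t)\sqrt{1+k/\eta^2}\,\|M\|_F$, except with probability $e^{-t^2/2}$.

Finally, $Y_i=W+\eta^{-1}\sum_jN_j+\eta N_i$. The claim follows from the triangle inequality and a union bound, with $t$ a large multiple of $\sqrt{\log(2k)}$. $\blacksquare$

## A Proof of Lemma 2.4

The envelope $\ell_h$ is convex and satisfies $\ell-h/2\le\ell_h\le\ell$. Its derivative is $(1/h)$-Lipschitz and bounded by $1$ in absolute value. Hence
$$\ell_h(z+u)-\ell_h(z)-\ell_h'(z)u\le\int_0^{|u|}\min\{w/h,2\}\,dw\le2hH(u/h).$$

Let $\mathcal L_h$ be the smoothed objective, so that $v_t=-\nabla\mathcal L_h(\theta_t)$. Put $\eta_t=2/(t+2)$ and $R_t=\mathbb E\mathcal L_h(\theta_t)-\mathcal L_h(\theta^*)$.

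The vector $(s_t-\theta_t)/2$ is a convex combination of $0,s_t,-s_0,\dots,-s_{t-1}$ with deterministic weights. Since $H$ is even and convex,
$$\mathbb E\,H\big(\eta_t\langle s_t-\theta_t,x_i\rangle/h\big)\le(2A\eta_t/h)^r .$$
Since $\|v_t\|\ge\langle\theta^*,v_t\rangle$, convexity of $\mathcal L_h$ gives $\mathbb E\langle s_t-\theta_t,v_t\rangle\ge R_t-\beta$. Using $(4A/h)^r=T^{r-1}$, we obtain
$$R_{t+1}\le\frac t{t+2}R_t+\frac{2\beta}{t+2}+\frac{2hT^{r-1}}{(t+2)^r}.$$
Multiply by $(t+1)(t+2)$, after which the last term is at most $2hT$. Summing over $t<T$ gives $R_T\le\beta+2h$. Removing the smoothing costs at most $h/2$. $\blacksquare$

## B Proof of Lemma 3.4

Given $d$, choose a member of $\mathcal X$ and vectors $e_1,\dots,e_d$ in it such that $\frac12\|c\|_q\le\|\sum_jc_je_j\|\le\|c\|_q$ for all $c$. Put $\rho=d^{-\kappa}/2$. By Hölder's inequality and the Hahn–Banach theorem, for every $\omega\in\{\pm1\}^d$ some $\theta_\omega$ in the dual unit ball has $\langle\theta_\omega,e_j\rangle=\rho\omega_j$ for all $j$. We take $\omega$ uniformly at random. In both constructions below, $\theta_\omega$ has zero loss.

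**Part 1:** Let $g=\lfloor1/\varepsilon\rfloor$ and $d=\lceil n/g\rceil\le2\varepsilon n+1$. Split the records into $d$ blocks of size at most $g$, and fill block $j$ with copies of $(e_j,\{\rho\omega_j\})$.

By group privacy, the outputs for the two values of $\omega_j$ are $(1,e/50)$-indistinguishable. Therefore
$$\Pr[\omega_j\langle\theta,e_j\rangle\le0]\ge\frac{1-e/50}{1+e}\ge\frac14 .$$
When this event occurs, every record in block $j$ has loss at least $\rho$. For an $\alpha$-accurate algorithm, the expected fraction of such records is at most $\alpha/\rho+0.1$. Thus $\alpha\ge0.15\rho\ge d^{-\kappa}/20$.

**Part 2:** Let $d=\lceil(\varepsilon n)^{1/(1+\kappa)}\rceil$. For large $\varepsilon n$ we have $16\le d\le\varepsilon n/2$. Put $k=\lfloor d/(16\varepsilon)\rfloor$. The data set consists of:

- $\lfloor n/(2d)\rfloor$ copies of $(e_j,[-\rho,\rho])$ for each $j$;
- $k$ copies of $\big(d^{-1/q}\sum_j\omega_je_j,\ [\frac12,\infty)\big)$;
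- copies of $(0,\{0\})$ in the remaining positions.

For an output $\theta$, let $w_j=\langle\theta,e_j\rangle/\rho$, and let $\bar w$ be the projection of $w$ onto $[-1,1]^d$. With $\mu=\min\{\rho/4,\,k/(2n)\}$,
$$\mathcal L(\theta;D)\ge\frac\rho4\cdot\frac{\|w-\bar w\|_1}d+\frac k{2n}\Big(1-\frac{\langle w,\omega\rangle}d\Big)_+\ge\mu\Big(1-\frac{\langle\bar w,\omega\rangle}d\Big).$$
A $(\mu/2)$-accurate algorithm therefore has $\langle\bar w,\omega\rangle\ge d/2$ with probability at least $0.9$.

Now replace the $k$ records that depend on $\omega$ by $(0,\{0\})$. By Hoeffding's inequality, the same event then has probability at most $e^{-d/8}$. Group privacy gives $0.9\le e^{k\varepsilon-d/8}\le e^{-1}$, a contradiction. Hence $\alpha_n\ge\mu/2=\Omega((\varepsilon n)^{-\kappa/(1+\kappa)})$. $\blacksquare$

## C Proof of Theorem 4.1

In this appendix, constants depend only on $r_0$ and $\tau$. We prove the bound against every comparator in the dual unit ball. By the Hahn–Banach theorem, we may then assume that $X$ is itself unconditional.

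We use the following result from Lindenstrauss and Tzafriri (1979, Sections 1.d and 1.f). A Banach lattice of type $r_0>1$ has an equivalent lattice norm that, for some $1<r<r_0$, is $r$-convex with constant one and has modulus of smoothness of power type $r$. Applying this to the $\ell_{r_0}$-sum of the spaces in question makes the constants uniform.

Passing to an equivalent norm changes the risk by a constant factor, after rescaling the features and the loss. We may therefore assume the following.

1. $X$ has type $r$ with constant $C$.
2. $\|(|u|^r+|v|^r)^{1/r}\|^r\le\|u\|^r+\|v\|^r$, where the operations inside the norm act coordinatewise.
3. The norm is differentiable away from $0$, and its gradient $J$ satisfies $\|J(u)-J(v)\|_*\le C\|u-v\|^{r-1}$ for unit $u,v$.

Property 3 is the usual equivalent form of the smoothness condition.

### C.1 Sampling a Direction

For a unit vector $v$, put $\pi_v(j)=v_jJ(v)_j$. These numbers sum to $1$. They are nonnegative, because $\langle|J(v)|,|v|\rangle\le1$. Draw $j\sim\pi_v$ and an independent $\upsilon$ uniform on $[0,1)$. With $e_j$ the standard basis vector, set
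$$s=\operatorname{sign}(v_j)\,2^{\lceil\log_2(1/|v_j|)+\upsilon\rceil}\,e_j .$$
Call this law $P_v$. For general $v\ne0$ put $P_v=P_{v/\|v\|}$, and let $P_0$ be the point mass at $0$.

**Lemma C.1.** *If $s\sim P_v$, then $\langle s,v\rangle\ge\|v\|$, and $\mathbb E|\langle s,x\rangle|^r\le4^r\|x\|^r$ for all $x$. For $v\neq0$ and any $u$,*
$$d_{\rm TV}(P_u,P_v)\le C\big(\|u-v\|/\|v\|\big)^{r-1}.$$

*Proof.* We may take $\|v\|=1$. The sampled coordinate satisfies $s_jv_j\in[1,4)$, which gives the first claim. By property 2, for $t\ge0$,
$$\sum_{j:v_j\neq0}|J(v)_j|\big(|v_j|^r+t|x_j|^r\big)^{1/r}\le(1+t\|x\|^r)^{1/r},$$
with equality at $t=0$. Differentiating at $0$ gives $\sum_j\pi_v(j)|x_j/v_j|^r\le\|x\|^r$. This proves the moment bound.

Now let $u$ also be a unit vector. Unconditionality gives
$$\|\pi_u-\pi_v\|_1\le\|u-v\|+\|J(u)-J(v)\|_*.$$
Given the same $j$ and a shared $\upsilon$, the two samplers disagree with probability at most $2|u_j/v_j-1|$. Indeed, if this number is below $1$, the signs agree and the probability is at most $|\log_2(u_j/v_j)|\le2|u_j/v_j-1|$. Moreover,
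$$\sum_j\pi_v(j)\,|u_j/v_j-1|\le\langle|J(v)|,|u-v|\rangle\le\|u-v\|.$$
Property 3 now gives the last claim for unit vectors. Normalizing two nonzero vectors leaves them at distance at most $2\|u-v\|/\|v\|$, and the case $u=0$ is trivial. $\blacksquare$

The laws $P_v$ are finitely supported on a common countable set. By correlated sampling (Kleinberg and Tardos, 2002), there is a random map $S$ such that $S(v)\sim P_v$ and $\Pr[S(u)\ne S(v)]\le2d_{\rm TV}(P_u,P_v)$ for all $u,v$. For example, draw independent unit exponentials $E_s$ and let $S(v)$ minimize $E_s/P_v(s)$.

### C.2 The Private Vote

Let $m=\lceil C_0T\log(T/\delta)/\varepsilon\rceil\ge32$, for a large universal $C_0$. In round $t$ of (1), use fresh randomness as follows.

1. Assign the records independently and uniformly to $m$ groups. For each group $a$, put $v^{(a)}=\frac mn\sum_{i\in a}g_{i,t}x_i$.
2. Draw one map $S$, and let group $a$ vote for $S(v^{(a)})$. Let $N$ be the largest number of equal votes.
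3. Draw $\nu$ from the Laplace law of scale $T/\varepsilon$, conditioned on $|\nu|\le m/16$. If $N+\nu\ge5m/8$, let $s_t$ be the most common vote. Otherwise let $s_t=0$.

**Privacy:** Fix the past outputs, the groups and $S$. One record affects one vote, so it changes $N$ by at most $1$. For large $C_0$, the outermost unit intervals of the support of $\nu$ have mass at most $\delta/T$. The test in step 3 is therefore $(\varepsilon/T,\delta/T)$-DP.

If the test can pass on one of two neighboring data sets, then $N\ge9m/16>m/2+1$ on that data set. Both data sets then have the same strict majority, so $s_t$ is the same function of the test's outcome on both. Composition over the $T$ rounds gives $(\varepsilon,\delta)$-DP.

**Accuracy:** Condition on the past, and write $v=v_t$ and $s=s_t$. A nonzero $s$ receives at least half of the votes. By Lemma C.1,
$$\mathbb E|\langle s,x\rangle|^r\le\frac2m\sum_a\mathbb E|\langle S(v^{(a)}),x\rangle|^r\le8^r\|x\|^r.\tag{4}$$
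Since $H(z)\le|z|^r$, the first hypothesis of Lemma 2.4 holds with $A=8$.

For the second hypothesis we may assume $v\ne0$. The vector $v^{(a)}-v$ is a sum of independent centered vectors. Symmetrization and type give
$$\mathbb E\|v^{(a)}-v\|^r\le C\,(m/n)^r\,(n/m)=C\chi^r,\qquad\text{where }\chi=(m/n)^{1-1/r}.$$
By Lemma C.1 and Jensen's inequality, each vote differs from $S(v)$ with probability at most $C(\chi/\|v\|)^{r-1}$. If at most a quarter of the votes differ, then $s=S(v)$. By Markov's inequality, $f=\Pr[s\ne S(v)]$ is also at most $C(\chi/\|v\|)^{r-1}$.

Using Hölder's inequality, (4) and $\|v\|\le1$,
$$\mathbb E\langle s,v\rangle\ge(1-f)\|v\|-8\|v\|f^{1-1/r}\ge\|v\|-C\chi^{(r-1)^2/r}.$$
Put $b=(r-1)^3/r^2$, which is at most $1-1/r$. Lemma 2.4 bounds the excess risk by
$$C\Big(\frac{T\log(T/\delta)}{\varepsilon n}\Big)^b+80\,T^{-b}.$$
Choosing $T=\lceil(\varepsilon n/\log(n/\delta))^{1/2}\rceil$ proves the theorem with $c=b/2$. $\blacksquare$

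## D Proof of Theorem 5.1

An orthogonally invariant norm satisfies $\|PxQ\|\le\|P\|_{\rm op}\|x\|\|Q\|_{\rm op}$. After scaling, it lies between the operator and nuclear norms, so $\Delta=\Delta(X)\le d$. We may therefore assume that $d$ exceeds a large multiple of $n^2$. Choose $a,b$ with $\|a\|=\|b\|=1$ and $\|b\|_F=\Delta\|a\|_F$.

**The data set:** Let $k=\lceil n/2\rceil$, $\eta=1/4200$ and $c_1=1/3200$. Let $G,G',N_i,N_i',W_j,W_j'$ be independent $d\times d$ matrices with independent $\mathcal N(0,1/d)$ entries. Put $Y_i=G+\eta N_i$ and $Y_i'=G'+\eta N_i'$. With $\operatorname{clip}(x)=x/\max\{1,\|x\|\}$, the records are
$$\Big(\operatorname{clip}\big(\tfrac1{16}Y_i\,a\,Y_i'^\top\big),\ [c_1,\infty)\Big)\ \text{ for }i\le k,\qquad \Big(\operatorname{clip}\big(\tfrac1{16}W_j\,b\,W_j'^\top\big),\ [-1,1]\Big)\ \text{ for }k<j\le n .$$

**Admissibility:** Each of the $2n+2$ independent Gaussian matrices has operator norm above $3$ with probability at most $e^{-d/2}$.

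Let $\mu=GaG'^\top$. By polar decomposition, $\|\mu\|=\|PaP'\|$, where $P=(G^\top G)^{1/2}$ and $P'$ is defined likewise. Rotation invariance gives $\mathbb EP=\mathbb EP'=\lambda I$ for some $\lambda$. With probability at least $0.9$ we have $\operatorname{tr}P\ge\|G\|_F^2/\|G\|_{\rm op}\ge d/6$, so $\lambda\ge1/7$. Jensen's inequality then gives $\mathbb E\|\mu\|\ge1/49$.

The Gaussian Poincaré inequality gives
$$\operatorname{Var}\|\mu\|\le\tfrac1d\,\mathbb E\big(\|G\|_{\rm op}^2+\|G'\|_{\rm op}^2\big)=O(1/d).$$
So with probability at least $0.99$, all $2n+2$ operator norms are at most $3$ and $\|\mu\|\ge1/100$.

On this event no feature is clipped, and $\|Y_iaY_i'^\top-\mu\|\le21\eta=1/200$. A norming functional of $\mu$ then has zero loss, so the data set is admissible.

**Consequences of accuracy:** Let $c=c_1/600$, and let $\theta$ be the output. Suppose $\mathcal L(\theta;D)\le c$. A uniformly random record $i\le k$ then has loss above $c_1/2$ with probability at most $0.01$. A uniformly random record $j>k$ has loss above $1$ with probability at most $0.01$.

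By averaging, there are fixed indices $i\le k<j$ such that, with probability at least $0.85$,
$$\langle\theta,Y_iaY_i'^\top\rangle\ge8c_1\qquad\text{and}\qquad|\langle\theta,W_jbW_j'^\top\rangle|\le32.\tag{5}$$

**Consequences of privacy:** Condition on all the Gaussian matrices except $G,N_1,\dots,N_k$. Each of $Y_1,\dots,Y_k$ affects one record, so $\theta$ is a $(1,\delta)$-DP function of them. Apply Lemma 5.3, rescaled to variance $1/d$, to the map $Q\mapsto\theta^\top Qa$. This map has Frobenius norm $\|\theta\|_F\|a\|_F$. With $R=O(n\sqrt{\log n})$, we get
$$\|\theta^\top Y_ia\|_F\le R\,\|\theta\|_F\|a\|_F/\sqrt d .$$

Next, condition on all the Gaussian matrices except $G',N_1',\dots,N_k'$, and apply the lemma to $Q\mapsto\langle\theta^\top Y_ia,Q\rangle$. Together, the two applications show that with probability at least $0.98-2n\delta$,
$$|\langle\theta,Y_iaY_i'^\top\rangle|=|\langle\theta^\top Y_ia,Y_i'\rangle|\le R^2\|\theta\|_F\|a\|_F/d.\tag{6}$$

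For fixed $\theta$, the variable $F=\langle\theta,W_jbW_j'^\top\rangle$ is a quadratic polynomial in Gaussians, with $\mathbb EF^2=\|\theta\|_F^2\|b\|_F^2/d^2$. For such polynomials, Carbery and Wright (2001) show that $\Pr[|F|<u\sqrt{\mathbb EF^2}]\le C\sqrt u$ for all $u>0$.

Replacing record $j$ by a fixed record makes the output independent of $(W_j,W_j')$. By privacy, there is a universal $u>0$ such that, with probability at least $0.99-\delta$,
$$|\langle\theta,W_jbW_j'^\top\rangle|\ge u\,\|\theta\|_F\|b\|_F/d.\tag{7}$$

Since $\delta\le1/(10n)$, the events (5), (6) and (7) hold together with positive probability. On their intersection,
$$8c_1\le\frac{R^2\|\theta\|_F\|a\|_F}d=\frac{R^2}{\Delta}\cdot\frac{\|\theta\|_F\|b\|_F}d\le\frac{32R^2}{u\Delta}.$$
Hence $\Delta=O(R^2)=O(n^2\log n)$. $\blacksquare$
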